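# A Short Analysis of the Greedy Algorithm for the k-Set-Cover Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dasgupta, Janardan, and Sherwani proved that the greedy algorithm for covering maximum weight with $k$ sets obtains at least a fraction $\max\{\frac{3}{k+2},\frac12+\frac1{4k-2}\}$ of the optimum. They also proved that, with suitably broken ties, it can obtain exactly $1-(1-\frac1k)^k$. Both statements are given short, self-contained proofs here. A single charging step yields the fraction $\frac12+\frac1{2k}$, which dominates both of their lower bounds. This is weaker than the classical sharp guarantee for $k\ge3$, but it requires no recurrence, no estimate of a power, and no cases. The upper bound is obtained by counting the words of length $k$ that avoid one letter.

**Keywords:** charging argument, greedy algorithm, maximum coverage, set cover.

## 1 Introduction

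An instance of the *$k$-set-cover problem*, also called *maximum coverage*, consists of a set $\mathcal U$ of $n$ elements with weights $w(u)\ge0$, a family $\mathcal F$ of $m$ subsets of $\mathcal U$, and an integer $k$ with $1\le k\le m$. The weight of a subset of $\mathcal U$ is the total weight of its elements, and the weight of a subfamily of $\mathcal F$ is the weight of its union. The task is to find a heaviest subfamily of $k$ sets. For example, the elements may be towns weighted by population, and each set the towns served by one possible facility. We assume that the optimum is positive, so that ratios are defined.

Since the problem is NP-hard, one often uses the *greedy algorithm*. At step $i=1,\dots,k$, it picks a new set $G_i\in\mathcal F$ whose uncovered part is heaviest. Dasgupta, Janardan, and Sherwani bounded its performance as follows.

**Theorem 1 ([DJS93])** *Let $\mathcal A=\{A_1,\dots,A_k\}$ be an optimal solution, let $\mathcal G=\{G_1,\dots,G_k\}$ be the greedy solution, and put $\rho_k=w(\mathcal G)/w(\mathcal A)$.*

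(a) *On every instance, however ties are broken, $\rho_k\ge\max\{\frac3{k+2},\frac12+\frac1{4k-2}\}$.*

(b) *For every $k\ge1$ there is an instance on which $\rho_k=1-(1-\frac1k)^k$ when ties go to the set listed first. This value tends to $1-\frac1e$ as $k$ grows.*

We have made the treatment of ties explicit. The instance in [DJS93] also relies on them, and Section 4 shows that they are unavoidable.

In [DJS93], the two bounds in (a) have separate proofs. The simplest earlier route that we know passes through the sharp guarantee $\rho_k\ge1-(1-\frac1k)^k$ [CFN77, NWF78, HP98]. One shows that each step shrinks the gap to the optimum by a factor $1-\frac1k$ and solves this recurrence. One then estimates the resulting power in order to compare it with the two fractions in (a).

Our proof dispenses with the recurrence and the power. It starts from the classical argument for the ratio $\frac12$, which charges the $i$th optimal set to the $i$th greedy step (see [FNW78] and the proof of Lemma 3.5 in [BKL11]). We make one change: *the first optimal set is charged to the last step*. This saves the gain of the first step, which is at least $w(\mathcal A)/k$, and the saving is enough for both bounds at once. We have not found this variation in the literature.

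For (b), [DJS93] constructs a matrix with geometrically growing weights and optimizes their ratio. The familiar principle behind such instances is that each greedy set takes a $1/k$ share of what remains of each optimal set; see, for example, [CGJT25, Lemma 14]. We let each set fix one coordinate of a cube. The shares are then automatically correct, and there are no weights to choose or series to sum. This use of coordinates comes from Feige's partition systems [Fei98]. Balkanski, Chatzitheodorou, and Sentenac [BCS26] also report a bad instance with sets of equal size, in their Section A.1. We have not seen that appendix, and their instance may coincide with ours, so we claim no priority for the instance itself.

Sections 2 and 3 contain the entire proof of Theorem 1 and use no outside result. Section 4, which the proof does not need, shows that our instance for (b) is as small as a unit-weight instance can be. Section 5 concludes.

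## 2 Proof of Theorem 1(a)

Let $g_i$ be the weight newly covered at step $i$, and let $S=G_1\cup\dots\cup G_{k-1}$. Thus $w(\mathcal G)=g_1+\dots+g_k=w(S)+g_k$.

Everything covered before any of the $k$ steps lies in $S$. Hence the greedy rule gives $w(A_j-S)\le g_i$ for all $i$ and $j$. Use $i=k$ for $A_1$, and $i=j$ for every other $A_j$:

$$
w(\mathcal A)\;\le\; w(S)+\sum_{j=1}^k w(A_j-S)\;\le\; \bigl(w(S)+g_k\bigr)+\sum_{j=2}^k g_j\;=\;2w(\mathcal G)-g_1 .
$$

Since $G_1$ is a heaviest set, $g_1\ge w(\mathcal A)/k$. Therefore

$$
\rho_k\;\ge\;\frac12+\frac1{2k}.
$$

This is at least $\frac12+\frac1{4k-2}$ because $2k\le4k-2$. It is at least $\frac3{k+2}$ because $(k+1)(k+2)-6k=(k-1)(k-2)\ge0$ for every integer $k$. □

## 3 Proof of Theorem 1(b)

Let $\mathcal U=\{1,\dots,k\}^k$, and give every word $x=(x_1,\dots,x_k)$ weight 1. For $1\le i,j\le k$, put

$$
R_i=\{x: x_i=1\},\qquad C_j=\{x: x_k=j\}.
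$$

Note that $R_k=C_1$. Let $\mathcal F$ be the list $R_1,\dots,R_k,C_2,\dots,C_k$. The sets $C_1,\dots,C_k$ cover all words, so $w(\mathcal A)=k^k$.

Once $R_1,\dots,R_{i-1}$ have been picked, where $1\le i\le k$, the uncovered words form the box

$$
\{2,\dots,k\}^{i-1}\times\{1,\dots,k\}^{k-i+1}.
$$

Each remaining set fixes one of the last $k-i+1$ coordinates, so it contains exactly a $1/k$ share of this box. All remaining sets tie, and $R_i$ is picked next.

The algorithm thus picks $R_1,\dots,R_k$, and misses precisely the $(k-1)^k$ words that contain no 1. Hence $\rho_k=1-(1-\frac1k)^k$. □

## 4 The size of instances for Theorem 1(b)

The instance above has $2k-1$ sets, $k^k$ elements, and, for $k\ge2$, a tie at every step. With unit weights, none of these features can be improved. To see this, we examine when equality holds in the classical recurrence of [CFN77, NWF78].

**Proposition 1** *Let $k\ge2$, and suppose that a run of the greedy algorithm has $\rho_k=1-(1-\frac1k)^k$. Then every step has a tie, and $m\ge2k-1$. If all weights are 1, then also $n\ge k^k$.*

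**Proof** Let $S_i=G_1\cup\dots\cup G_i$, with $S_0=\emptyset$. Put $d_i=w(\mathcal A)-w(S_i)$ and $q=1-\frac1k>0$. For $1\le i\le k$,

$$
d_{i-1}\;\le\;\sum_{j=1}^k w(A_j-S_{i-1})\;\le\;kg_i, \tag{1}
$$

since each summand is at most $g_i$. Thus $d_i=d_{i-1}-g_i\le qd_{i-1}$, and

$$
d_k\le qd_{k-1}\le\dots\le q^kd_0 .
$$

By hypothesis the two ends are equal. So $d_i=q^id_0>0$ for all $i$, and equality holds throughout (1). It follows that $w(A_j-S_{i-1})=g_i>0$ for all $i$ and $j$. In particular, the $k$ optimal sets tie at every step. Taking $i=k$ shows that none of them is among $G_1,\dots,G_{k-1}$, whence $m\ge2k-1$.

Finally, the fraction $(k^k-(k-1)^k)/k^k$ is in lowest terms. With unit weights it equals the ratio of integers $w(\mathcal G)/w(\mathcal A)$, so $k^k\le w(\mathcal A)\le n$. □

Theorem 1 places no limit on $n$, but the weighted instance of [DJS93] has only $k^2+k$ elements. Ours can be compressed to a similar size. For each $i<k$, shrink $R_i$ to the part that it newly covers. This preserves the gain of each greedy pick and increases no competitor's gain, so the run and the optimum are unchanged. Now merge words that lie in exactly the same sets, adding their weights. A class is determined by its last letter and by which, if any, of the $k-1$ disjoint shrunken sets contains it. At most $k^2$ elements remain.

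## 5 Conclusion

Both lower bounds in Theorem 1 follow from the single inequality $w(\mathcal A)+w(G_1)\le2w(\mathcal G)$, and the upper bound follows from counting words. For the sharp lower bound, which goes beyond Theorem 1, we have nothing simpler than the classical recurrence.

Proposition 1 suggests a question that we do not address: for unit weights and $n<k^k$, what is the exact worst value of $\rho_k$ as a function of $n$ and $k$?
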